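# The Exact Price of Forward Model Selection in Inverse Regression Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In inverse regression, a model is needed for reconstructing covariates from responses. The Bayesian multiple testing procedure of Chatterjee and Bhattacharya (2020a) asymptotically selects the model with the least forward Kullback–Leibler (KL) divergence, and the cross-validation posteriors of that model concentrate on pseudo-true covariates. We ask how far these can be from the true covariates, and how much better a rejected model could have done.

We answer both questions for exponential family models with $d$-dimensional covariates and responses. Call a model *concordant* if interchanging two covariate values never raises its expected log-likelihood. When the true means are uniformly distributed on a convex set, the standardized squared reconstruction error of a concordant model is at most $d(d+1)$ times its excess KL divergence. The constant is optimal, and the model need not be smooth or have a Lipschitz inverse. Among increasingly accurate concordant models with the correct range, forward selection loses a worst-case factor of exactly $\{d(d+1)/2\}^2$, whatever the exponential family and the positive continuous design density. For $d\ge2$, models that are merely one-to-one admit no guarantee. We also obtain a linear bound for responses of arbitrary dimension.

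**Keywords:** *Forward and inverse regression; Kullback–Leibler divergence; Misspecification; Model selection; Monotone map; Pseudo-true covariate.*

## 1 Introduction

Regression models are usually fitted and compared through the distribution of the response, even when their purpose is to recover the covariate. In palaeoclimate reconstruction, for instance, species abundances are modelled as functions of climate, and the fitted model is then run backwards on fossil assemblages. Every candidate model is likely to be wrong, so it matters whether a good forward approximation is also a good inverse approximation.

Building on the inverse reference distributions of Bhattacharya (2013), Chatterjee and Bhattacharya (2020a) construct a multiple testing procedure for choosing among inverse regression models $\mathcal M_1,\dots,\mathcal M_K$. Their theory attaches two numbers to $\mathcal M_k$. The first is its minimum KL divergence rate $h_k$. The second is its limiting inverse discrepancy $a_{2k}$, which is proportional to the mean squared distance between the true covariates $x_i$ and the points $x^*_{ik}$ at which the cross-validation posteriors concentrate (their Theorems 2 and 4). Their hypotheses are recentred by the second number, and the procedure eventually selects the minimizer of the first (their Theorem 8). The two numbers are not compared. *Does a small $h_k$ force a small $a_{2k}$, and how much inverse accuracy can be lost by selecting on $h_k$?*

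A bound is immediate if the inverse of every fitted regression function has a given Lipschitz constant. Flexible fits, however, can have nearly flat stretches. The closest results known to us come from optimal transport and invertible regression. Hütter and Rigollet (2021, Proposition 10) bound the error of an inverse gradient map when the Hessian of the candidate potential is bounded above and below. Ghosal and Sen (2022) obtain a mean square rate for empirical quantile maps. For the inverse maps, they obtain that rate at the sample points, and a slower locally uniform rate elsewhere. Delalande and Mérigot (2023) transfer $L^p$ bounds between convex potentials and their conjugates, rather than between gradients. Carlier (2023), Cazelles et al. (2026) and Ruan (2026) extract error bounds from Fenchel–Young gaps without smoothness. Okuno and Imaizumi (2021) construct an invertible planar estimator from a pilot that is accurate in the supremum norm. We know of no earlier optimal linear comparison, for $d\ge2$, between the error of an arbitrary monotone map and that of its inverse.

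In this article we prove such a comparison and deduce the exact price of forward selection. It equals $1$, $9$ and $36$ for one, two and three covariates. The proof sweeps the region under the graph of the pointwise KL divergence with disjoint curves, one for each covariate value. In one dimension this is the classical area argument behind Young's inequality and Mamikon's sweeping tangents (Apostol and Mnatsakanian, 2012). The Jacobian estimate is in the spirit of McCann (1997). We also use the familiar principle that a large displacement of a monotone map at one point forces large displacements nearby (Bouchitté et al., 2007).

Section 2 defines the two errors, and Section 3 proves the basic inequality. Section 4 compares the errors and shows that the constants are optimal. Section 5 determines the price of forward selection, and Section 6 treats responses of arbitrary dimension. We conclude in Section 7. The standard results (R1)–(R4) used in the proofs are stated in the Appendix.

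## 2 Forward and inverse errors of a fitted model

### 2.1 The forward error

Let the covariates be drawn independently from a distribution $\nu$ on a compact set $\mathcal X\subset\mathbb R^d$. Given the covariates, the responses $y_{ij}\in\mathbb R^q$ are independent with true mean $\mu_0(x_i)$.

All competing models use one minimal exponential family, with densities $\exp\{\langle\theta,y\rangle-\psi(\theta)\}$ and open natural parameter space $\mathcal N$. Let $\Phi$ be the convex conjugate of $\psi$. Then $\nabla\psi$ is a diffeomorphism of $\mathcal N$ onto an open convex set $\mathcal U$, its inverse is $\nabla\Phi$, and $V=(\nabla^2\Phi)^{-1}$ is the variance function (Barndorff-Nielsen, 1978). Put
$$G(u,\theta)=\Phi(u)+\psi(\theta)-\langle u,\theta\rangle\ge0,$$
$$D(w,u)=\Phi(w)-\Phi(u)-\langle\nabla\Phi(u),w-u\rangle,\qquad \|v\|_u^2=v^T\nabla^2\Phi(u)v.$$
Thus $D(w,u)=G(w,\nabla\Phi(u))$. For $u$ in a compact subset of $\mathcal U$, Taylor's theorem and convexity in $\theta$ give a constant $c>0$ such that
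$$G(u,\theta)\ge c\min\{|\theta-\nabla\Phi(u)|,1\}^2.\tag{2.1}$$

A *fit* is a Borel map $\eta:\mathcal X\to\mathcal N$ specifying the natural parameter. We represent $\mathcal M_k$ by its KL-minimizing fit. Assume that $\mu_0(\mathcal X)\subset\mathcal U$ and that the fit $\eta_0=\nabla\Phi\circ\mu_0$ has finite KL divergence rate. The true distribution need not belong to the family. Taking expectations of log-likelihoods shows that the KL divergence rate per response is
$$h(\eta)=h(\eta_0)+\mathcal E(\eta),\qquad \mathcal E(\eta)=\int G(\mu_0(x),\eta(x))\,\nu(dx).$$
Forward selection therefore minimizes $\mathcal E$.

### 2.2 The inverse error

The *pseudo-true covariate* $x^*=x^*(x)$ is a Borel choice, assumed to exist, of a minimizer of $G(\mu_0(x),\eta(\cdot))$. If the range of $\eta$ contains $\eta_0(x)$, then $\eta(x^*)=\eta_0(x)$. In that case the fitted mean at $x^*$ equals the true mean at $x$, and $x^*(x_i)$ is the point $x^*_{ik}$ of Chatterjee and Bhattacharya (2020a). Define
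$$\mathcal R(\eta)=\int\|\mu_0(x^*)-\mu_0(x)\|^2_{\mu_0(x)}\,\nu(dx).$$

For smooth $\mu_0$, the integrand is, to leading order, the squared length of $x^*-x$ in the Fisher information metric. If $\mu_0$ is bi-Lipschitz, then $\mathcal R$ agrees with $\int|x^*-x|^2d\nu$, and hence with $a_{2k}$, up to factors that do not depend on the fit. For unit-variance normal responses with $\mu_0(x)=x$, it equals this integral.

### 2.3 Concordance

**Definition 1.** A fit is *concordant* if
$$\langle\eta(x)-\eta(x'),\mu_0(x)-\mu_0(x')\rangle\ge0\quad\text{for all }x,x'\in\mathcal X.$$

The left side is the expected loss of log-likelihood when the covariates of two observations are interchanged. The condition restricts the direction in which the fit changes, but not its rate of change.

### 2.4 Assumptions

Sections 4 and 5 use the following conditions.

- **(A1)** We have $q=d$, and $\mu_0$ is a homeomorphism of $\mathcal X$ onto a convex set $\Omega$ with nonempty interior. For $X\sim\nu$, the vector $\mu_0(X)$ has a density $\rho$.
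- **(A2)** The density $\rho$ is continuous and positive on $\Omega$.
- **(A3)** The set $\Omega^*=\nabla\Phi(\Omega)$ is convex.

Condition (A3) holds when $d=1$, when the family is normal, and when the family has independent coordinates and $\Omega$ is a box. When $d=1$, every continuous one-to-one fit is monotone, so concordance only requires it to have the right direction.

Let $\mathcal F$ be the class of concordant fits whose range contains $\eta_0(\mathcal X)$. Let $\mathcal F_0$ consist of the concordant homeomorphisms of $\mathcal X$ onto $\eta_0(\mathcal X)$.

Under (A1) we use the true mean as a coordinate, and write
$$T=\eta\circ\mu_0^{-1},\qquad \sigma=\mu_0\circ x^*\circ\mu_0^{-1},\qquad v(u)=\sigma(u)-u.$$
Then
$$\mathcal E=\int_\Omega G(u,T(u))\rho(u)\,du,\qquad \mathcal R=\int_\Omega\|v(u)\|_u^2\,\rho(u)\,du.\tag{2.2}$$
For $\eta\in\mathcal F$ we have $T(\sigma(u))=\nabla\Phi(u)$. If $\eta$ is any homeomorphism onto $\eta_0(\mathcal X)$, then also
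$$\mathcal E=\int_\Omega D(u,\sigma^{-1}(u))\rho(u)\,du.\tag{2.3}$$

## 3 An inequality for monotone maps

A set $\Gamma\subset\mathbb R^d\times\mathbb R^d$ is *monotone* if $\langle w-w',\theta-\theta'\rangle\ge0$ for all $(w,\theta),(w',\theta')\in\Gamma$. Concordance says that the graph of $T$ is monotone.

This section does not need an exponential family. Let $O\subset\mathbb R^d$ be open and convex, and let $\Phi\in C^2(O)$ have positive definite Hessian. Let $\psi:\mathbb R^d\to(-\infty,\infty]$ be any Borel function for which $G\ge0$ on $O\times\mathbb R^d$.

**Theorem 1.** *Let $E\subset O$, $T:O\to\mathbb R^d$ and $\sigma:E\to\overline O$ be Borel. Suppose that the pairs $(w,T(w))$, $w\in O$, and $(\sigma(u),\nabla\Phi(u))$, $u\in E$, all lie in one monotone set $\Gamma$. Write $v=\sigma(u)-u$. Then, for every Borel $\omega\ge0$,*
$$\int_O\int_0^{G(w,T(w))}\omega(w,s)\,ds\,dw\ \ge\ \int_E\|v\|_u^2\int_0^1t(1-t)^{d-1}\,\omega\big(u+tv,D(u+tv,u)\big)\,dt\,du.\tag{3.1}$$

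*Proof.* We may remove from $E$ the points where $v=0$. On $E\times(0,1)$ define
$$\Lambda(u,t)=(w,s),\qquad w=u+tv\in O,\qquad s=D(w,u).$$

*Step 1: the image of $\Lambda$ lies in the region of integration on the left of (3.1).* Since $\sigma(u)-w=(1-t)v$, monotonicity gives $\langle\nabla\Phi(u)-T(w),v\rangle\ge0$. Hence
$$G(w,T(w))=G(u,T(w))+D(w,u)+t\langle\nabla\Phi(u)-T(w),v\rangle\ge s\ge0.$$

*Step 2: $\Lambda$ is injective.* Suppose that $\Lambda(u,t)=\Lambda(u',t')=(w,s)$, and put $\xi=\nabla\Phi(u)-\nabla\Phi(u')$. The identity
$$D(w,u')=D(u,u')+D(w,u)+\langle\xi,w-u\rangle$$
gives $\langle\xi,w-u\rangle=-D(u,u')$. By symmetry, $\langle\xi,w-u'\rangle=D(u',u)$. Now $\sigma(u)-w=\frac{1-t}{t}(w-u)$, and similarly for $u'$. Therefore
$$0\le\langle\xi,\sigma(u)-\sigma(u')\rangle=-\frac{1-t}{t}D(u,u')-\frac{1-t'}{t'}D(u',u).$$
Strict convexity forces $u=u'$, and then $t=t'$ because $v\ne0$.

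*Step 3: the Jacobian.* Apply (R1) to $\{(\theta,w):(w,\theta)\in\Gamma\}$. Since $\nabla\Phi$ is a local diffeomorphism, preimages of null sets under it are null. After removing a null set from $E$, the map $\sigma$ therefore has derivative $BJ$ relative to $E$ at each $u$. Here $J=\nabla^2\Phi(u)$, and $B$ is a matrix with nonnegative quadratic form.

With $M=(1-t)I+tBJ$, we have
$$dw=M\,du+v\,dt,\qquad ds=\langle\nabla\Phi(w)-\nabla\Phi(u),dw\rangle-t\,v^TJ\,du.$$
A row operation gives
$$\det\Lambda'=\det\begin{pmatrix}M&v\\-t\,v^TJ&0\end{pmatrix}.$$
Choose an orthogonal matrix $W$ with $WJ^{1/2}v=\|v\|_ue_1$, and conjugate by $\operatorname{diag}(WJ^{1/2},1)$. The block $M$ becomes $(1-t)I+tB_1$, where $B_1=WJ^{1/2}BJ^{1/2}W^T$. The off-diagonal blocks become $\|v\|_ue_1$ and $-t\|v\|_ue_1^T$. Consequently
$$\det\Lambda'=t\|v\|_u^2\det\{(1-t)I_{d-1}+tB_2\},$$
where $B_2$ is $B_1$ without its first row and column, and an empty determinant equals one.

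The quadratic form of $B_2$ is nonnegative, so its eigenvalues have nonnegative real parts. Each eigenvalue of $(1-t)I_{d-1}+tB_2$ thus has modulus at least $1-t$, and
$$|\det\Lambda'|\ge t(1-t)^{d-1}\|v\|_u^2.$$
The three steps and the change of variables formula (R2) prove (3.1). ∎

**Corollary 2.**

*(a) If $T:O\to O$ is a monotone homeomorphism and $p>0$, then*
$$\int_O|T^{-1}(u)-u|^p\,du\le\binom{p+d-1}{d-1}\int_O|T(u)-u|^p\,du.$$

*(b) Let $O$ be bounded, let $U$ be uniform on $O$, and let $Q=\nabla\Phi$ with $\nabla^2\Phi\succeq\lambda I$, $\lambda>0$. Let $\varphi$ be a closed convex function that is finite on $O$ and infinite off $\overline O$. If $\hat Q$ and $\hat R$ are Borel selections of $\partial\varphi$ and $\partial\varphi^*$, then*
$$\mathbb E|\hat R(Q(U))-U|^2\le\frac{d(d+1)}{2\lambda^2}\,\mathbb E|\hat Q(U)-Q(U)|^2.$$

*Proof.* For (a), take $\Phi=\psi=|\cdot|^2/2$ and $\omega(w,s)=p(2s)^{p/2-1}$, and note that
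$$p\int_0^1t^{p-1}(1-t)^{d-1}dt=\binom{p+d-1}{d-1}^{-1}.$$

For (b), let $\Gamma$ be the graph of $\partial\varphi$. Take $T=\hat Q$, $\sigma=\hat R\circ Q$, $\omega=1$ and $\psi(\theta)=\sup_{u\in O}\{\langle u,\theta\rangle-\Phi(u)\}$. Strong convexity gives $G(w,\theta)\le|\theta-Q(w)|^2/(2\lambda)$ and $\|v\|_u^2\ge\lambda|v|^2$. Substitute these bounds in (3.1). ∎

**Remark 3.** Under the conditions of (b), every mean square rate for a multivariate quantile map carries over to the associated rank map evaluated at a new observation. This applies, in particular, to the rate in Theorem 5.2 of Ghosal and Sen (2022).

## 4 Comparison of the forward and inverse errors

Throughout, let $N_d=d(d+1)/2$.

### 4.1 A bound for every concordant fit

**Theorem 4.** *Assume (A1) and let $\eta\in\mathcal F$.*

*(a) If $\kappa=\sup_\Omega\rho/\inf_\Omega\rho$ is finite, then $\mathcal R(\eta)\le\kappa\,d(d+1)\,\mathcal E(\eta)$.*

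*(b) If $\rho^{1/\beta}$ is concave on $\Omega$ for some $\beta>0$, then $\mathcal R(\eta)\le(d+\beta)(d+\beta+1)\,\mathcal E(\eta)$.*

*Proof.* Apply Theorem 1 on the interior of $\Omega$, with $\Gamma$ the graph of $T$ over $\Omega$ and $\omega(w,s)=\rho(w)$. This gives
$$\mathcal E(\eta)\ge\int_\Omega\|v\|_u^2\int_0^1t(1-t)^{d-1}\rho(u+tv)\,dt\,du.\tag{4.1}$$
In case (a), $\rho(u+tv)\ge\rho(u)/\kappa$. In case (b), $\rho(u+tv)\ge(1-t)^\beta\rho(u)$. Finally, $\int_0^1t(1-t)^{a-1}dt=1/\{a(a+1)\}$ for $a>0$. ∎

The bound holds for each fit separately. For a posterior supported on $\mathcal F$, a contraction rate in $\mathcal E$ is therefore also a contraction rate in $\mathcal R$.

### 4.2 Two-sided bounds for accurate fits

For accurate fits, the design density disappears from the constant.

**Theorem 5.** *Assume (A1) and (A2). Let $\eta_j\in\mathcal F$, and suppose that $\mathcal E(\eta_j)\to0$ or $\mathcal R(\eta_j)\to0$. Then*
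$$\mathcal R(\eta_j)\le(N_d+o(1))\,2\mathcal E(\eta_j).\tag{4.2}$$
*If also (A3) holds and $\eta_j\in\mathcal F_0$, then*
$$2\mathcal E(\eta_j)\le(N_d+o(1))\,\mathcal R(\eta_j).\tag{4.3}$$
*For the normal location family with constant $\rho$, both bounds hold throughout $\mathcal F_0$ without the $o(1)$ terms.*

*Proof.* We first show that $v_j\to0$ uniformly. Otherwise, along a subsequence, $u_j\to u$ and $\sigma_j(u_j)\to z\ne u$.

If $\mathcal E(\eta_j)\to0$, then (2.1) gives $T_j(w)\to\nabla\Phi(w)$ for almost every $w$, along a further subsequence. If $\mathcal R(\eta_j)\to0$, we similarly have $\sigma_j(w)\to w$. In either case, for almost every $w$, the pair $(w,\nabla\Phi(w))$ is a limit of points on the graphs of $T_j$. So is $(z,\nabla\Phi(u))$. Monotonicity yields
$$\langle\nabla\Phi(u)-\nabla\Phi(w),z-w\rangle\ge0,$$
and by continuity this holds for all $w\in\Omega$. At $w=(u+z)/2$ it contradicts strict convexity.

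Hence $\rho(u+tv_j)=(1+o(1))\rho(u)$ uniformly, and (4.1) gives (4.2).

For (4.3), put $e_j(u)=T_j(u)-\nabla\Phi(u)$. The map $\sigma_j$ is onto and $e_j(\sigma_j(u))=\nabla\Phi(u)-\nabla\Phi(\sigma_j(u))$, so $e_j\to0$ uniformly.

Apply Theorem 1 on the interior of $\Omega^*$, interchanging $\Phi$ and $\psi$. Use $T_j^{-1}$ in place of $T$, and $T_j\circ\nabla\psi$ in place of $\sigma$. As weight, use the density of $\eta_0(X)$, which is continuous and positive on $\Omega^*$. At $\theta=\nabla\Phi(u)$, the upper limit of the inner integral on the left of (3.1) is $D(\sigma_j(u),u)$, and the displacement on the right is $e_j(u)$. Thus
$$\int_\Omega D(\sigma_j(u),u)\rho(u)\,du\ge\frac{1-o(1)}{2N_d}\int_\Omega e_j(u)^TV(u)e_j(u)\,\rho(u)\,du.$$
By Taylor's theorem and uniform convergence, the left side is $(\frac12+o(1))\mathcal R(\eta_j)$, and the integral on the right is $(2+o(1))\mathcal E(\eta_j)$. This proves (4.3).

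In the normal case with constant $\rho$, both weights are constant and both Taylor expansions are exact. ∎

### 4.3 Optimality of the constants

**Theorem 6.** *Assume (A1) and (A2), and let $\varepsilon>0$. There are constants $b_1,b_2>0$ with $b_1/b_2>N_d-\varepsilon$, and fits $\eta_r^\pm\in\mathcal F_0$ defined for all small $r>0$, such that as $r\to0$,*
$$\mathcal R(\eta_r^+)\sim2\mathcal E(\eta_r^-)\sim b_1r^{d+2},\qquad 2\mathcal E(\eta_r^+)\sim\mathcal R(\eta_r^-)\sim b_2r^{d+2}.$$

*Proof.* Fix an interior point $u_0$ of $\Omega$ and put $\theta_0=\nabla\Phi(u_0)$. Let $\alpha:[0,\infty)\to(0,1]$ be smooth and nondecreasing, with $\alpha(0)<1$ and $\alpha=1$ on $[1,\infty)$. Define
$$T_r^-(u)=\theta_0+\alpha\big(2G(u,\theta_0)/r^2\big)\{\nabla\Phi(u)-\theta_0\},$$
$$S_r(\theta)=u_0+\alpha\big(2G(u_0,\theta)/r^2\big)\{\nabla\psi(\theta)-u_0\}.$$

The Jacobian of $T_r^-$ is
$$\alpha\nabla^2\Phi+2r^{-2}\alpha'\,(\nabla\Phi-\theta_0)(\nabla\Phi-\theta_0)^T,$$
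which is positive definite. So $T_r^-:\mathcal U\to\mathcal N$ is strictly monotone, and $\nabla\psi\circ T_r^-$ is an injective local diffeomorphism of $\mathcal U$. For small $r$, the latter is the identity outside a compact subset of the interior of $\Omega$. Its image is thus open and closed in $\mathcal U$, so it is a bijection of $\mathcal U$, and hence of $\Omega$. Therefore $T_r^-$ defines a fit $\eta_r^-\in\mathcal F_0$. The same argument, with $\Phi$ and $\psi$ interchanged, shows that $T_r^+=S_r^{-1}$ defines a fit $\eta_r^+\in\mathcal F_0$.

Introduce coordinates $u=u_0+rV(u_0)^{1/2}z$. Both $2D(u,u_0)/r^2$ and $2D(u_0,u)/r^2$ converge locally uniformly to $|z|^2$, and both have connected sublevel sets. In these coordinates, the maps
$$\sigma_r^+=S_r\circ\nabla\Phi\qquad\text{and}\qquad(\sigma_r^-)^{-1}=\nabla\psi\circ T_r^-$$
are therefore the identity outside $\{|z|\le2\}$ for small $r$. By Taylor's theorem, they converge uniformly to the homeomorphism $F(z)=\alpha(|z|^2)z$. Since $F^{-1}$ is uniformly continuous, their inverses converge uniformly to $F^{-1}$.

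Equations (2.2) and (2.3) now give the stated asymptotics, with
$$b_1=b\int|F(z)-z|^2dz,\qquad b_2=b\int|F^{-1}(z)-z|^2dz,\qquad b=\rho(u_0)\det V(u_0)^{1/2}.$$
Let $\alpha\to0$ pointwise on $[0,1)$. For $0<|z|<1$ we have $F(z)\to0$ and $F^{-1}(z)\to z/|z|$. By bounded convergence,
$$\frac{b_1}{b_2}\to\frac{\int_0^1s^{d+1}ds}{\int_0^1(1-s)^2s^{d-1}ds}=N_d.$$
A suitable choice of $\alpha$ completes the proof. ∎

The same radial maps, with the exponent $2$ replaced by $p$, show that the constant in Corollary 2(a) is optimal.

## 5 The price of forward model selection

### 5.1 Concordant models

For $\delta>0$, define
$$\Pi(\delta)=\sup\left\{\frac{\mathcal R(\eta_1)}{\mathcal R(\eta_2)}:\ \eta_1,\eta_2\in\mathcal F_0,\ \ h(\eta_1)<h(\eta_2),\ \ 0<\mathcal R(\eta_2)\le\delta\right\}.$$
This is the largest factor by which the selected model can be inferior to a rejected model whose inverse error is at most $\delta$. It covers any finite list of models with fits in $\mathcal F_0$ and a unique KL minimizer. Conversely, each pair in the supremum arises from two models with degenerate priors.

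**Theorem 7.** *Under (A1)–(A3),*
$$\lim_{\delta\to0}\Pi(\delta)=\left\{\frac{d(d+1)}2\right\}^2.$$
*For the normal location family with constant $\rho$, $\Pi(\delta)$ has this value for every $\delta>0$.*

*Proof.* Take pairs with $h(\eta_{1j})<h(\eta_{2j})$ and $\mathcal R(\eta_{2j})\to0$. By (4.3),
$$2\mathcal E(\eta_{1j})<2\mathcal E(\eta_{2j})\le(N_d+o(1))\mathcal R(\eta_{2j})\to0.$$
Then (4.2) gives $\mathcal R(\eta_{1j})\le(N_d^2+o(1))\mathcal R(\eta_{2j})$. In the normal case with constant $\rho$, this holds for every pair without the $o(1)$.

For the lower bound, take $\eta_1=\eta_r^+$ and $\eta_2=\eta^-_{\gamma r}$ from Theorem 6, where $\gamma^{d+2}=(1+\varepsilon)b_2/b_1$. As $r\to0$,
$$\frac{\mathcal E(\eta_2)}{\mathcal E(\eta_1)}\to1+\varepsilon,\qquad\mathcal R(\eta_2)\to0,\qquad\frac{\mathcal R(\eta_1)}{\mathcal R(\eta_2)}\to\frac{(b_1/b_2)^2}{1+\varepsilon}.$$
Letting $\varepsilon\to0$ shows that $\Pi(\delta)\ge N_d^2$ for every $\delta>0$. ∎

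**Remark 8.** A common exponential family is needed. If the truth is Poisson, a geometric model with the correct mean function has no inverse error. Its KL divergence is positive, however, so it loses to a Poisson model with a slightly incorrect mean function. Theorem 4 still applies to each model separately.

### 5.2 Models that are only one-to-one

Chatterjee and Bhattacharya (2020a) assume that the fitted regression function is one-to-one. With two or more covariates, this gives no control of the inverse error: an almost perfect forward fit is compatible with any prescribed reconstruction rule.

**Theorem 9.** *Assume (A1) with $d\ge2$. For every Borel map $\tau:\mathcal X\to\mathcal X$ and every $\varepsilon>0$, there is a homeomorphism $\eta$ of $\mathcal X$ onto $\eta_0(\mathcal X)$, with $\eta\circ\mu_0^{-1}$ smooth, such that*
$$\mathcal E(\eta)<\varepsilon\qquad\text{and}\qquad\int|x^*(x)-\tau(x)|^2\,\nu(dx)<\varepsilon.$$

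*Proof.* Put $f=\mu_0\circ\tau\circ\mu_0^{-1}$. By (2.3) and bounded convergence, it suffices to find diffeomorphisms $\sigma$ of $\Omega$ with $\sigma\to f$ and $\sigma^{-1}\to\mathrm{id}$ in Lebesgue measure. We then take $T=\nabla\Phi\circ\sigma^{-1}$. Continuous maps into the convex set $\Omega$ are dense for convergence in measure, so we may assume that $f$ is continuous.

Fix $\delta>0$. Choose finitely many disjoint closed balls $B_j^+$ in the interior of $\Omega$, with centres $c_j$, and smaller concentric balls $B_j$, such that:

- each $B_j^+$ has diameter less than $\delta$, and $f$ oscillates by less than $\delta$ on it;
- the $B_j$ cover $\Omega$ up to measure $\delta$.

Choose interior points $p_j$ and $z_j$ with $|p_j-c_j|<\delta$ and $|z_j-f(c_j)|<\delta$, so that all the points $c_j,p_j,z_j$ are distinct. By (R3), there is a diffeomorphism $P$, compactly supported in the interior of $\Omega$, with $P(c_j)=z_j$ and $P(p_j)=c_j$.

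Take balls $B_j^-$ about $c_j$ so small that $P(B_j^-)$ lies within $\delta$ of $z_j$ and $P^{-1}(B_j^-)$ lies within $\delta$ of $p_j$. Let $H$ be a diffeomorphism that acts radially on each $B_j^+$, is the identity elsewhere, and maps $B_j$ into $B_j^-$. Both $H$ and $H^{-1}$ move points by less than $\delta$.

Set $\sigma=H^{-1}\circ P\circ H$. For every $u\in B_j$,
$$|\sigma(u)-f(u)|<4\delta,\qquad|\sigma^{-1}(u)-u|<4\delta.$$
Letting $\delta\to0$ completes the proof. ∎

Take $\tau$ constant, and let such a fit compete with those of Theorem 6. This shows that, without concordance, the price in Theorem 7 is infinite for every $d\ge2$.

## 6 Responses of arbitrary dimension

In palaeoclimate problems there are many more species than climate variables. The true means then form a curved set, which the fitted means may miss entirely. A linear bound survives if interchanges of two covariates are replaced by cycles of bounded length, as in the cyclic monotonicity of Rockafellar (1966).

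**Definition 2.** A fit is *$L$-concordant* if, for all $w_1,\dots,w_L\in\mathcal X$ and $w_{L+1}=w_1$,
$$\sum_{i=1}^L\langle\eta(w_i),\mu_0(w_{i+1})-\mu_0(w_i)\rangle\le0.$$

This says that cyclically relabelling $L$ observations never raises the expected log-likelihood. By the rearrangement inequality, it holds for all $L$ if each coordinate of $\eta$ is a nondecreasing function of the corresponding coordinate of $\mu_0$.

**Theorem 10.** *Let $\mathcal X$ be convex with nonempty interior, and let $\nu$ have a density bounded away from zero and infinity on $\mathcal X$. Let $\mu_0:\mathcal X\to\mathcal U\subset\mathbb R^q$ be bi-Lipschitz. There are constants $L$ and $C$, depending only on $\mathcal X$, $\nu$, $\mu_0$ and the family, such that every $L$-concordant fit satisfies*
$$\int|x^*(x)-x|^2\,\nu(dx)\le C\,\mathcal E(\eta).$$

*Proof.* Below, $C$ may change from line to line but never depends on $\eta$. The convex hull of $\mu_0(\mathcal X)$ is a compact subset of $\mathcal U$. Hence there are $0<\lambda_1\le\lambda_2$ with
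$$\lambda_1|x-x'|^2\le D(\mu_0(x),\mu_0(x'))\le\lambda_2|x-x'|^2.$$
Fix an integer $L\ge8\lambda_2/\lambda_1$.

Fix $x$, put $z=x^*(x)$, and suppose that $r=|z-x|>0$. For $y\in\mathcal X\cap B(x,r)$, set $w_0=x$, $w_L=z$ and
$$w_i=\frac{(L-i-1)x+iz+y}{L},\qquad1\le i<L.$$
These points lie in $\mathcal X$, within distance $r$ of $x$, and consecutive ones are at most $2r/L$ apart. Writing $m_i=\mu_0(w_i)$, we obtain from $L$-concordance
$$\langle\eta(z),m_1-m_L\rangle+\sum_{i=1}^{L-1}\langle\eta(w_i),m_{i+1}-m_i\rangle\le0.$$
If $\eta(z)$ is replaced by $\eta_0(x)$, and $\eta(w_i)$ by $\eta_0(w_i)$ for $i<L$, the left side becomes
$$D(m_L,m_0)-\sum_{i=0}^{L-1}D(m_{i+1},m_i)\ge\lambda_1r^2-\frac{4\lambda_2r^2}L\ge\frac{\lambda_1r^2}2.$$
Subtracting, and using $|m_i-m_j|\le Cr$, gives
$$r\le C\Big\{|\eta(z)-\eta_0(x)|+\sum_{i=1}^{L-1}|\eta(w_i)-\eta_0(w_i)|\Big\}.$$
Since $r\le\operatorname{diam}\mathcal X$, each term in braces may be replaced by its minimum with $1$.

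Let $g(w)=G(\mu_0(w),\eta(w))^{1/2}$ on $\mathcal X$, and $g=0$ elsewhere. By the definition of $z$, we have $G(\mu_0(x),\eta(z))\le g(x)^2$. So (2.1) gives
$$r\le C\Big\{g(x)+\sum_{i=1}^{L-1}g(w_i)\Big\}.$$

Now average over $y$. By convexity, $\mathcal X\cap B(x,r)$ has volume at least $(r/\operatorname{diam}\mathcal X)^d\operatorname{vol}(\mathcal X)$. Also, $\int g(w_i(y))\,dy\le L^d\int_{B(x,r)}g$. It follows that
$$|x^*(x)-x|\le C\{g(x)+\mathsf Mg(x)\},$$
where $\mathsf M$ is the Hardy–Littlewood maximal operator. Squaring, integrating and applying (R4) proves the theorem. ∎

## 7 Summary and discussion

We have determined what a forward criterion guarantees about inverse prediction. Among accurate concordant models with a common family and the correct range, selection by KL divergence is asymptotically efficient for one covariate. For $d$ covariates, it loses a worst-case factor of exactly $\{d(d+1)/2\}^2$. The extremal pair explains the loss: the selected model reconstructs a whole neighbourhood as nearly one point, while the rejected model pushes a neighbourhood to its boundary. Without concordance, the loss is unbounded as soon as $d\ge2$.

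The results concern pseudo-true covariates, so they describe the error that remains when replicates are plentiful. Concordance refers to the true mean function and is therefore an assumption about the model, although for $d=q=1$ it only requires knowing the direction of the effect. For $q>d$ we have proved a linear bound, but have not found its best constant.

## Appendix: Standard results used in the proofs

**(R1)** Every monotone subset of $\mathbb R^d\times\mathbb R^d$ lies in the graph of a maximal monotone map $S$. At almost every $\theta$ in the domain of $S$, the set $S(\theta)$ is a single point, and there is a matrix $B$ with nonnegative quadratic form such that
$$z=S(\theta)+B(\theta'-\theta)+o(|\theta'-\theta|)\quad\text{as }\theta'\to\theta,\ z\in S(\theta').$$
See Mignot (1976) and Alberti and Ambrosio (1999).

**(R2)** Let $A\subset\mathbb R^n$ be measurable. Let $\Lambda:A\to\mathbb R^n$ be injective and differentiable relative to $A$ at each point. Then $\Lambda(A)$ is measurable, and $\int_{\Lambda(A)}\omega=\int_A(\omega\circ\Lambda)|\det\Lambda'|$ for Borel $\omega\ge0$ (Fremlin, 2001, Theorem 263D).

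**(R3)** In a connected open subset of $\mathbb R^d$, $d\ge2$, any ordered list of distinct points can be carried to any other such list of the same finite length by a compactly supported smooth diffeomorphism (Michor and Vizman, 1994).

**(R4)** If $\mathsf Mg(x)$ is the supremum of the averages of $|g|$ over balls centred at $x$, then $\|\mathsf Mg\|_{L^2(\mathbb R^d)}\le C_d\|g\|_{L^2(\mathbb R^d)}$ (Stein, 1970).
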